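\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\val}{\texttt{val}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aud}{\mathcal{A}_{\mathrm{audit}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Lossless Private Metaselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private metaselection algorithm competes with the best of $K$ differentially private candidates. Talwar showed that at constant privacy overhead, boosting a constant success probability to $1-\gamma$ takes $\mathrm{poly}(1/\gamma)$ runs. Known algorithms pay this price even when one of the candidates already succeeds with probability $1-\gamma$. We ask what it costs merely to \emph{preserve} confidence. We give an algorithm whose score stochastically dominates that of every candidate, with privacy overhead arbitrarily close to $3$ and $O(K)$ expected runs. As a consequence, a private algorithm whose failures come from public coins can be boosted with $O(\log\frac1\gamma)$ expected runs, as in the non-private setting. We also determine the trade-off: at overhead $c>2$, the optimal expected number of runs is $\tilde\Theta(K^{\max\{1,1/(c-2)\}})$. It is essential to count runs in expectation, since no algorithm with a bounded number of runs achieves dominance at any overhead below $K$.
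\end{abstract}

\section{Introduction}

Suppose that we have $K$ randomized algorithms for the same task, each of which outputs a solution and a quality score. If we run each once and keep the best output, we lose nothing: any guarantee of the form ``the score is at least $m$ except with probability $\beta$'' that holds for one of the algorithms holds for the combination. We need not know $m$, $\beta$, or which algorithm is the good one. We call a combination with this property \emph{lossless}.

When the algorithms are $\eps$-differentially private, this combination is in general only $K\eps$-DP~\cite{LT19}. Private metaselection algorithms~\cite{LT19,PS22,CLNSS23,GKK25} reduce the privacy overhead from $K$ to a constant by randomizing the number of runs. None of them is lossless, since with some probability they never run the good candidate. At overhead $2+\alpha$, they use about $K\gamma^{-1/\alpha}$ runs to bring the failure probability down to $\gamma$, even if the good candidate never fails. In polynomial time, they therefore turn an exponentially small failure probability into a polynomially small one. The difference matters: for example, it is very high confidence that makes a private estimator robust~\cite{GH22}.

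Talwar~\cite{Tal24} proved that $K\gamma^{-\Omega(1/c)}$ expected runs are necessary at overhead $c$. His lower bound concerns algorithms that \emph{create} confidence, starting from a candidate that succeeds with probability $\frac12$. In this work, we ask whether it is also expensive to keep confidence that is already there. Our main result is that it is not.

\begin{theorem*}(Informal version of Theorem~\ref{thm:main})
For every constant $c>3$ there is an oracle algorithm $\A$ with the following properties.
\begin{description}
\item[Privacy:] If $\M_1,\dots,\M_K$ are $\eps$-DP and $\eps\le1$, then $\A$ is $c\eps$-DP.
\item[Utility:] For all $d$ and $m$, $\Pr[\val(\A(d))<m]\le\min_k\Pr[\val(\M_k(d))<m]$.
\item[Runtime:] On every input, $\A$ makes $O(K)$ calls in expectation.
\end{description}
\end{theorem*}

More generally, $O(K\lceil\beta/\gamma\rceil)$ expected calls reduce a failure probability $\beta\le\frac12$ to $\gamma$. The case $\beta=\frac12$ is the guarantee that Liu and Talwar~\cite{LT19} obtain at overhead $3$.

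The theorem gives a new private repetition theorem. Among the algorithms that need repetition, Talwar~\cite{Tal24} highlights those that draw a tree embedding or a hash function. Suppose that such an algorithm is private for every value of this public randomness, and that for half of the values it succeeds with probability $1-\gamma$ over its privacy noise. We can draw $\log_2\frac1\gamma$ values and select among them losslessly. This gives failure probability $2\gamma$ with constant privacy overhead and $O(\log\frac1\gamma)$ expected runs (Corollary~\ref{cor:rep}). Previous repetition theorems with constant overhead need $\mathrm{poly}(1/\gamma)$ runs for this task.

We then show that $3$ is the threshold for linear cost, and we determine the cost below it. Our lower bounds are for pure DP algorithms that call the candidates only on their own input, as all the algorithms above do.

\begin{theorem*}(Informal version of Corollary~\ref{cor:tradeoff} and Theorem~\ref{thm:tail})
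For constant privacy overhead $c$, the optimal expected number of calls of a lossless algorithm is
\[
\Theta(K)\ \text{ if } c>3,\qquad
\tilde\Theta\big(K^{1/(c-2)}\big)\ \text{ if } 2<c\le3,\qquad
\text{at least } \exp(\Omega(K^{1/3}))\ \text{ if } c\le2.
\]
For every $c<K$, the number of calls is unbounded, and its tail decays at most polynomially.
\end{theorem*}

Thus running every candidate once has optimal privacy among lossless algorithms with a bounded number of calls. With a strict bound on the number of calls, the $\mathrm{poly}(1/\gamma)$ barrier persists even when one candidate never fails.

\subparagraph*{Techniques:}
Our algorithm nominates a winner by random stopping and then audits it. Each candidate is rerun until it has lost to the nominee $L$ times, and every run that beats the nominee vetoes it with probability $W$. A candidate that rarely fails will almost always veto a bad nominee. Indeed, if its failure probability is $\beta$, $W$ is uniform and $L=2$, then a bad nominee survives with probability at most
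\[
\int_0^1\Big(\frac{\beta}{\beta+w(1-\beta)}\Big)^2dw=\beta .
\]
The same hidden $W$ also sets the number of nomination runs. One rescaling of $W$ then hides a change of the data in both stages, so the audit costs almost no extra privacy. For the lower bound we arrange the candidates in levels. Privacy and losslessness together push the output from each level to the next, where good runs are rarer, until it reaches a level that is too rare to find.

\subparagraph*{Other Related Work:}
Private amplification originates with Gupta et al.~\cite{GLMRT10}. Our nomination stage is a Poisson version of the algorithm of Cohen et al.~\cite{CLNSS23}. The idea of rescaling a shared random rate is theirs, and is also used in~\cite{GKK25}. Poisson numbers of runs appear in~\cite{PS22,CHU26}. When the target $m$ is known, Liu and Talwar~\cite{LT19} show that repeating until success is $2\eps$-DP. This serves a single $m$, and its expected time is unbounded over datasets on which $m$ is hard to reach. The stability of the odds of an event under a private mechanism, which our audit relies on, is used for private testing in~\cite[Section 4]{LT19}. Chaturvedi, Henzinger and Upadhyay~\cite{CHU26} give near-optimal testers. These handle success probabilities $1-\beta$ close to one, with a number of runs that grows as $1/\beta$. Our lower bounds build on the tension between group privacy and unseen outputs in~\cite{Tal24}. Lemma~\ref{lem:group} is in the spirit of the factor-two lower bound of~\cite{LT19}.

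\section{Preliminaries}

Two distributions are \emph{$\eps$-close} if their probabilities of every event are within a factor $e^\eps$ of each other. A mechanism is $\eps$-DP~\cite{DMNS06} if its output distributions are $\eps$-close on any two datasets that differ in one entry. Throughout, $0<\eps\le1$. Each candidate $\M_k$ outputs a pair $(o,v)$, and $\val$ denotes the real score $v$. As in~\cite{Tal24}, an oracle algorithm calls the candidates adaptively and must output one of the pairs that it received. It has \emph{overhead} $c$ if it is $c\eps$-DP whenever all the candidates are $\eps$-DP. Only the output is released, and in particular the number of calls is hidden.

\begin{definition}
An oracle algorithm $\A$ is \emph{lossless} if for all $\eps$-DP candidates, all $d$ and all $m$,
\[
\Pr[\val(\A(d))<m]\le\min_{k}\Pr[\val(\M_k(d))<m].
\]
\end{definition}

We will use the following estimate in the upper bound.

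\begin{proposition}\label{prop:laplace}
Let $\alpha\in(0,1]$ and $\Pr[W\le w]=w^\alpha$ on $[0,1]$. Then $\E e^{-yW}\le(1+y/2)^{-\alpha}$ for $y\ge0$.
\end{proposition}
\begin{proof}
Let $G\sim\mathrm{Gamma}(1+\alpha)$ be independent of $W\sim\mathrm{Beta}(\alpha,1)$, so that $WG\sim\mathrm{Gamma}(\alpha)$. By Jensen's inequality,
$\E e^{-yW}\le\E e^{-yWG/(1+\alpha)}=(1+\frac{y}{1+\alpha})^{-\alpha}$.
\end{proof}

For the lower bounds, say that $\mu$ and $\mu'$ are \emph{within $\Delta$ steps} if there is a chain $\mu=\mu_0,\dots,\mu_\Delta=\mu'$ in which consecutive distributions are $\eps$-close. For $q\in(0,1]$, let
\[
\Delta_q=\lceil\eps^{-1}\ln(1/q)\rceil+1,\qquad\text{so that}\qquad e^{\eps\Delta_q}\le e^2/q .
\]

\begin{proposition}\label{prop:chain}
(a) Let $\mu,\mu'$ be distributions on a finite set. Suppose that some point has mass at least $\frac12$ under both, and that the two masses of every other point are within a factor $1/q$. Then $\mu,\mu'$ are within $\Delta_q-1$ steps.

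(b) For $p,f\in(0,\frac12]$, the distributions $\mathrm{Ber}(p)$ and $\mathrm{Ber}(1-f)$ are within $\Delta_{4pf}$ steps.
\end{proposition}
\begin{proof}
For (a), interpolate the masses of the other points geometrically, and give the remainder to the heavy point. By H\"older's inequality, the other points have total mass at most $\frac12$ throughout. If $s,s'$ are consecutive totals, in either order, then
$1-s\le1-s'+(1-e^{-\eps})s'\le(2-e^{-\eps})(1-s')\le e^\eps(1-s')$.
For (b), apply (a) twice, passing through $\mathrm{Ber}(\frac12)$.
\end{proof}

\section{Main Upper Bound}

\begin{theorem}\label{thm:main}
Let $\alpha,\eta\in(0,1]$ and $B\ge1$. There is an oracle algorithm $\Aud$ with the following properties.
\begin{description}
\item[Privacy:] If $\M_1,\dots,\M_K$ are $\eps$-DP, then $\Aud$ is $(2+\alpha+\eta)\eps$-DP.
\item[Utility:] For all $d,m$ and $k$, if $\beta=\Pr[\val(\M_k(d))<m]$, then
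\[
\Pr[\val(\Aud(d))<m]\le\frac{\beta}{\beta+B(1-\beta)}\le\beta .
\]
\item[Runtime:] On every input, $\Aud$ makes at most $6(160BK/\eta)^{1/\alpha}$ calls in expectation. It makes more than $t$ calls with probability at most $Ct^{-1-\alpha}$, where $C$ depends only on $K,B,\alpha,\eta$.
\end{description}
\end{theorem}

Set $\lambda=\eta/40$, $L=\lceil\frac\lambda K(4BK/\lambda)^{1/\alpha}\rceil$ and $T=L/\lambda$. Then $L\ge4$ and $(KT)^\alpha\ge4BK/\lambda$, and so
\begin{equation}\label{eq:params}
L\ge4B(KT)^{1-\alpha},\qquad (T/4)^\alpha\ge B/\lambda,\qquad KT\le2(4BK/\lambda)^{1/\alpha}.
\end{equation}
To break ties, we attach an independent uniform tag in $[0,1]$ to every run. One run \emph{beats} another if its (score, tag) pair is lexicographically larger. The algorithm $\Aud$ repeats the following round, with fresh randomness, until it produces an output.
\begin{enumerate}
\item Draw $W\in(0,1]$ with $\Pr[W\le w]=w^\alpha$.
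\item \emph{Nominate.} Run each $\M_j(d)$ an independent $\mathrm{Poisson}(TW)$ number of times. If there are no runs, end the round. Otherwise let $x$ be the best run.
\item \emph{Audit.} For each $j$ in turn, run $\M_j(d)$ until $L$ of the new runs have failed to beat $x$. After each run that beats $x$, with probability $W$, \emph{veto} $x$ and end the round.
\item Output $x$ without its tag.
\end{enumerate}

We first describe the outcome of a round. Fix $d$, and let $\nu$ be the sum of the laws of the $K$ tagged candidates. Let $u_j(x)$ be the probability that a run of $\M_j(d)$ beats $x$, and put
\[
U(x)=\sum_ju_j(x),\qquad z_j(x)=\frac{u_j(x)}{1-u_j(x)}\in[0,\infty],\qquad
S(w,x)=\prod_j(1+wz_j(x))^{-L}.
\]
Because of the tags, the image of $\nu$ under $U$ is Lebesgue measure on $[0,K]$. Given $W=w$, the nomination runs form a Poisson process of intensity $Tw\nu$, whose best point has law $Twe^{-TwU(x)}\nu(dx)$. In the audit, a loss by $\M_j$ comes before a veto with probability $\frac{1-u_j}{1-u_j+wu_j}=(1+wz_j)^{-1}$. Hence $x$ survives with probability $S(w,x)$, and the output of a round has the sub-probability law
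\begin{equation}\label{eq:law}
P(dx)=\Big(\int_0^1\alpha Tw^{\alpha}e^{-TwU(x)}S(w,x)\,dw\Big)\nu(dx).
\end{equation}
The output of $\Aud$ has law $P/Z$, where $Z$ is the total mass of $P$. The next lemma shows that few rounds are wasted. Write $g(s)=\E e^{-TWs}$.

\begin{lemma}\label{lem:top}
For $s\in[0,\frac12]$ we have $P(U<s)\ge(1-2\lambda)(1-g(s))$. In particular, $Z\ge1-3\lambda\ge0.9$.
\end{lemma}
\begin{proof}
If $U(x)\le\frac12$, then $z_j\le2u_j$ for all $j$, so $S(w,x)\ge e^{-2LwU(x)}$. Therefore
\[
P(U<s)\ge\E\int_0^sTWe^{-(T+2L)Wy}\,dy\ge\frac{1-g(s)}{1+2\lambda}.
\]
By Proposition~\ref{prop:laplace} and~\eqref{eq:params}, $g(\frac12)\le(T/4)^{-\alpha}\le\lambda$.
\end{proof}

For privacy, fix a neighboring dataset $d'$ and mark its quantities with primes. The odds $z_j$ can change by a factor of $e^{2\eps}$. Nevertheless, it suffices to rescale $W$ by slightly more than $e^\eps$, because the nomination stage absorbs the remainder.

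\begin{lemma}\label{lem:num}
As measures, $P\le e^{(2+\alpha+9\lambda)\eps}P'$.
\end{lemma}
\begin{proof}
Let $\rho=e^{-\eps}(1-4\lambda\eps)$. Fix $x$ and $j$ and drop them from the notation. We claim that for all $w>0$,
\begin{equation}\label{eq:shift}
T\rho wu'+L\ln(1+\rho wz')\le Twu+L\ln(1+wz).
\end{equation}
This is clear if $u'\le u$. Otherwise, privacy of $\M_j$ implies $0<u<u'<1$. Applied to the event of beating $x$ and to its complement, it gives
\[
u'-u\le(e^\eps-1)\min(u,1-u)\le4\eps u(1-u).
\]
It also gives $\frac{\rho}{1-u'}\le\frac1{1-u}$, so that $\rho z'-z\le\frac{u'-u}{1-u}\le4\eps u$. Thus the logarithmic term on the left of~\eqref{eq:shift} exceeds the one on the right by at most $4\eps Lwu=4\lambda\eps Twu$. Since $T\rho wu'\le(1-4\lambda\eps)Twu$, the claim follows.

Summing over $j$, we get $e^{-T\rho wU'(x)}S'(\rho w,x)\ge e^{-TwU(x)}S(w,x)$. In the formula~\eqref{eq:law} for $P'$, restrict the integral to $[0,\rho]$ and substitute $\rho w$ for $w$. As $\nu'\ge e^{-\eps}\nu$, we obtain $P'\ge e^{-\eps}\rho^{1+\alpha}P$. Finally, $(1-4\lambda\eps)^{-2}\le e^{9\lambda\eps}$ because $4\lambda\eps\le0.1$.
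\end{proof}

Normalizing by $Z$ could double this privacy cost. It does not, because the veto probability is both small and stable.

\begin{lemma}\label{lem:den}
$Z'\le e^{20\lambda\eps}Z$.
\end{lemma}
\begin{proof}
Let $V$ be the probability that a round ends in a veto. It is the total mass of~\eqref{eq:law} with $1-S$ in place of $S$. Privacy gives $U'\le e^\eps U$ and $z_j'\ge e^{-2\eps}z_j$. If all $z_j(x)$ are finite, then $S(\cdot,x)$ is log-convex, so $1-S(\cdot,x)$ is concave and vanishes at $0$. Hence
\[
1-S'(e^{-\eps}w,x)\ge1-S(e^{-3\eps}w,x)\ge e^{-3\eps}(1-S(w,x)).
\]
The same bound holds if some $z_j(x)$ is infinite, as then $S=S'=0$. Substituting $e^{-\eps}w$ for $w$ as in the previous proof gives $V'\ge e^{-\eps}e^{-(1+\alpha)\eps}e^{-3\eps}V\ge e^{-6\eps}V$.

The sum $Z+V$ is the probability that there is a nominee, which does not depend on the data. By Lemma~\ref{lem:top}, $Z'-Z=V-V'\le6\eps V\le18\lambda\eps\le20\lambda\eps Z$.
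\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Lemmas~\ref{lem:num} and~\ref{lem:den} give $P/Z\le e^{(2+\alpha+29\lambda)\eps}P'/Z'$, and $29\lambda\le\eta$.

\emph{Utility.} Let $p=1-\beta$, $P_-=P(\val<m)$ and $P_+=Z-P_-$. We must show that $BpP_-\le\beta P_+$. Every $x$ with score below $m$ has $u_k(x)\ge p$. If $\beta=0$, this implies $P_-=0$.

Suppose that $0<\beta\le\frac12$. Given $W=w$, there is a nominee with probability at most $\min(1,KTw)\le(KTw)^{1-\alpha}$. A nominee with score below $m$ survives with probability at most $(1+wp/\beta)^{-L}$. By~\eqref{eq:params} and $L\ge4$,
\[
P_-\le\alpha(KT)^{1-\alpha}\int_0^\infty(1+wp/\beta)^{-L}\,dw
\le\frac{L}{4B}\cdot\frac{\beta}{(L-1)p}\le\frac{\beta}{3Bp}.
\]
In particular $P_-\le\frac13$, so $P_+\ge\frac13$ and $BpP_-\le\beta/3\le\beta P_+$.

Now suppose that $\beta>\frac12$. The nominee scores below $m$ only if all nomination runs of $\M_k$ do, so $P_-\le g(p)$. Every $x$ with $U(x)<p$ scores at least $m$, so Lemma~\ref{lem:top} gives $P_+\ge\frac12(1-g(p))$. By Proposition~\ref{prop:laplace}, concavity on $[0,\frac12]$ and~\eqref{eq:params},
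\[
\frac{1-g(p)}{g(p)}\ge(1+Tp/2)^\alpha-1\ge2p\big((1+T/4)^\alpha-1\big)\ge4Bp .
\]
Thus $\beta P_+\ge\frac14(1-g(p))\ge BpP_-$.

\emph{Runtime.} A round makes at most $KT$ nomination runs in expectation, and at most $KL$ audit runs that fail to beat $x$. Let $Y$ be the number of audit runs that beat $x$. Each triggers a veto with probability $W$, so for integers $t\ge0$,
\[
\Pr[Y>t\mid W]\le KTW(1-W)^t .
\]
Summing over $t$ gives $\E Y\le KT$. The expected number of rounds is $1/Z$. By Wald's identity, the expected number of calls is at most $(2+\lambda)KT/Z\le3KT$, and we apply~\eqref{eq:params}.

For the tail, $\Pr[Y>t]\le KT\int_0^\infty\alpha w^\alpha e^{-wt}dw\le KTt^{-1-\alpha}$. The number of nomination runs is dominated by a $\mathrm{Poisson}(KT)$ variable, so the cost of a round has tail $O(t^{-1-\alpha})$. If the total exceeds $t$, then some round $i$ is reached and costs more than $t/(2i^2)$. Round $i$ is reached with probability at most $10^{1-i}$, and a union bound over $i$ completes the proof.
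\end{proof}

The algorithm also accepts approximately private candidates. By~\cite{KOV15}, the laws of an $(\eps,\delta)$-DP mechanism on two neighboring datasets can be written as $(1-\delta)\mu+\delta\xi$ and $(1-\delta)\mu'+\delta\xi'$, with $\mu,\mu'$ being $\eps$-close. Replacing each law by its first component changes the output by at most $N\delta$ in total variation, where $N$ is our bound on the expected number of calls. So $\Aud$ is $((2+\alpha+\eta)\eps,O(N\delta))$-DP. The utility and runtime proofs do not use privacy, and are unaffected.

\subsection{Repetition with public coins}

\begin{corollary}\label{cor:rep}
Let $h$ be a random seed independent of the data, and let $\M(\cdot\,;h)$ be $\eps$-DP for every $h$. For $\eta\in(0,1]$ and $\gamma\in(0,\frac12]$, there is an oracle algorithm $\A$ with the following properties.
\begin{description}
\item[Privacy:] $\A$ is $(3+\eta)\eps$-DP.
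\item[Utility:] Let $d,m,\beta$ be such that $\Pr[\val(\M(d;h))<m\mid h]\le\beta$ with probability at least $\frac12$ over $h$. Then $\Pr[\val(\A(d))<m]\le\beta+\gamma$.
\item[Runtime:] On every input, $\A$ makes $O(\eta^{-1}\log\frac1\gamma)$ calls in expectation.
\end{description}
\end{corollary}
\begin{proof}
Draw $K=\lceil\log_2\frac1\gamma\rceil$ independent seeds, and run $\Aud$ with $\alpha=B=1$ on the resulting candidates. Privacy and runtime hold for every choice of seeds. Except with probability $\gamma$, one of the candidates fails with probability at most $\beta$.
\end{proof}

The corollary applies to any objective $Q(o,d)$ of sensitivity one. Suppose that $\eps\le\frac12$ and that the utility assumption holds for $Q$. Use the score $Q(o,d)+\mathrm{Lap}(1/\eps)$, which makes each candidate $2\eps$-DP. A good seed scores at least $m-\eps^{-1}\ln\frac1\gamma$ except with probability $\beta+\gamma$. With $N$ expected calls, the probability that any call has noise above $\eps^{-1}\ln\frac N\gamma$ is at most $\gamma$. So we get an $8\eps$-DP algorithm with $Q\ge m-O(\eps^{-1}\log\frac1\gamma)$ except with probability $\beta+3\gamma$, using $O(\log\frac1\gamma)$ expected runs.

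\section{Lower Bound Trade-offs}

In this section, $\A$ may read its input $d$, but it calls the candidates only on $d$. We fix $\eps$ and take datasets in $\{0,1\}^n$, with $n$ sufficiently large in terms of the other parameters. We assume that $\A$ has overhead $c$, and that it makes at most $N$ calls in expectation for all $\eps$-DP candidates and all inputs.

Our candidates are labeled coins. A run of candidate $j$ is a \emph{hit} with probability $p_j$ and a \emph{miss} otherwise, and each of the two has a fixed score. The output identifies $j$, and a hit also carries a uniformly random label in $[2r]$. We call $p=(p_1,\dots,p_K)$ a \emph{profile}. Let $H_j(p,d)$ be the probability that $\A(d)$ outputs a hit of candidate $j$ when its calls are answered according to $p$. Mechanisms that ignore their input are private, so the utility and runtime guarantees of $\A$ hold for every pair $(p,d)$. We write $d_\Delta=1^\Delta0^{n-\Delta}$, and $o(1)$ refers to $r\to\infty$ with all else fixed.

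Group privacy over $\Delta_q$ steps loses a factor of about $q^{-c}$. The next lemma shows that the ratio $H_j/p_j$ changes by only about $q^{-(c-1)}$. The reason is that we can make a secret set of labels $q$ times as likely without $\A$ noticing.

\begin{lemma}\label{lem:group}
Let $q\in(0,1]$ and $\Delta=\Delta_q$. Let $p,p^*$ be profiles such that $\mathrm{Ber}(p_i)$ and $\mathrm{Ber}(p_i^*)$ are within $\Delta$ steps for all $i\ne j$. Suppose that either $q\le p_j\le p_j^*=\frac12$, or $p_j=p_j^*=1$. Then
\[
\frac{H_j(p,d_0)}{p_j}\le e^{2c}q^{-(c-1)}\,\frac{H_j(p^*,d_\Delta)}{p_j^*}+o(1).
\]
\end{lemma}
\begin{proof}
Let $I\subset[2r]$ have size $r$. We split the hits of candidate $j$ into \emph{marked} hits, whose label is uniform in $I$, and \emph{unmarked} hits, whose label is uniform outside $I$. Consider the two distributions
\[
\big(\tfrac{p_j}2,\ \tfrac{p_j}2,\ 1-p_j\big)\qquad\text{and}\qquad
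\big(\tfrac{qp_j}2,\ p_j^*-\tfrac{qp_j}2,\ 1-p_j^*\big)
\]
on (marked, unmarked, miss). They are within $\Delta$ steps by Proposition~\ref{prop:chain}(a). The heavy point is the miss if $p_j^*=\frac12$, and the unmarked hit if $p_j^*=1$. So every candidate has a chain of length $\Delta$. On a dataset of Hamming weight $s$, let each candidate use element $\min(s,\Delta)$ of its chain. These candidates are $\eps$-DP. If $E_I$ is the set of hits of $j$ with label in $I$, group privacy gives
\begin{equation}\label{eq:group}
\Pr[\A(d_0)\in E_I]\le e^{2c}q^{-c}\Pr[\A(d_\Delta)\in E_I].
\end{equation}

Now average over a uniformly random $I$. On $d_0$, the answers follow the profile $p$ whatever $I$ is, so the left side becomes $\frac12H_j(p,d_0)$.

On $d_\Delta$, each hit of $j$ is marked with probability $\theta=qp_j/(2p_j^*)$. Compare this with an ideal experiment in which the answers follow $p^*$, and each hit of $j$ is marked with probability $\theta$ independently of everything that $\A$ sees. There, $\A$ outputs a marked hit of $j$ with probability $\theta H_j(p^*,d_\Delta)$, where we identify the output with the first run that equals it. In either experiment, condition on the labels and marks of the first $i$ hits of $j$ and on the mark of the next one. The next label repeats an earlier one with probability at most $i/r$. Otherwise, by symmetry, it is uniform over the unseen labels. So the experiments can be coupled for $t$ calls except with probability $t^2/r$. The ideal one makes more than $t$ calls with probability at most $N/t$. Taking $t=\lceil r^{1/3}\rceil$, the average of $\Pr[\A(d_\Delta)\in E_I]$ is $\theta H_j(p^*,d_\Delta)+o(1)$. Substituting in~\eqref{eq:group} proves the lemma.
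\end{proof}

\subsection{The expected number of calls}

\begin{theorem}\label{thm:lb}
Let $\A$ be lossless with overhead $c\in[2,3)$, and let $\sigma=3-c$. For an integer $J\ge1$, set $k=\lfloor K/J\rfloor$, $\Lambda=4e^6J$ and $a=k/\Lambda$. If $a^\sigma\ge2\Lambda$, then
\[
N\ge\tfrac18\,a^{1+\sigma+\dots+\sigma^{J-1}} .
\]
\end{theorem}
\begin{proof}
Form $J$ groups of $k$ candidates, and let any remaining candidates always miss. Misses score $0$, and hits in group $\ell$ score $\ell$. Define
\[
q_1=\frac1{2k},\qquad q_{\ell+1}=\frac{q_\ell^{\sigma}}{a}.
\]
By induction, $q_\ell\le a^{-(1+\sigma+\dots+\sigma^{\ell-1})}\le1/a$. Hence $kq_{\ell+1}=\Lambda q_\ell^\sigma\le\frac12$. Choose a \emph{leader} in each group, uniformly and independently. In the profile $p$, the leader of group $\ell$ hits with probability $kq_\ell$, and the other members hit with probability $q_\ell$. Thus $\E p_j\le2q_\ell$ for each $j$ in group $\ell$.

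Let $\pi_\ell$ be the probability, averaged over the leaders, that $\A(d_0)$ outputs score $\ell$. The first leader hits with probability $\frac12$, so losslessness gives $\sum_{\ell=1}^J\pi_\ell\ge\frac12$.

We first bound $\pi_\ell$ for $\ell<J$. Fix the leaders of all groups other than $\ell$, and let
\[
q=q_\ell,\qquad f=\frac{q}{4kq_{\ell+1}}=\frac{q^{c-2}}{4\Lambda}\le\frac12 .
\]
Obtain $p^*$ from $p$ by raising all of group $\ell$ to $\frac12$ and the leader of group $\ell+1$ to $1-f$. Note that $p^*$ does not depend on the leader of group $\ell$. By Proposition~\ref{prop:chain}, each candidate moves by at most $\Delta=\Delta_q$ steps. For each $j$ in group $\ell$, Lemma~\ref{lem:group} therefore gives
\[
H_j(p,d_0)\le2e^6q^{1-c}\,p_j\,H_j(p^*,d_\Delta)+o(1).
\]
Under $p^*$, one candidate scores $\ell+1$ except with probability $f$. By losslessness, the sum of $H_j(p^*,d_\Delta)$ over group $\ell$ is at most $f$. Averaging over the leader of group $\ell$, summing over $j$, and then averaging over the other leaders, we get
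\[
\pi_\ell\le4e^6q^{2-c}f+o(1)=\frac1{4J}+o(1).
\]

It follows that $\pi_J\ge\frac14-o(1)$. To output score $J$, the algorithm must see a hit in group $J$. Fix the leaders of the other groups, and let $n_j$ be the expected number of calls to $j$ when group $J$ is changed to always miss. These numbers sum to at most $N$ and do not depend on the leader of group $J$. The original and changed executions agree until the first hit in group $J$, so such a hit occurs with probability at most $\sum_jp_jn_j$, the sum being over group $J$. Averaging gives $\pi_J\le2q_JN$. Letting $r\to\infty$, we conclude that $N\ge1/(8q_J)$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Fix $c$, and let $N^*$ be the infimum of $N$ over lossless algorithms with overhead $c$. As $K\to\infty$, we have $N^*=\Theta(K)$ if $c>3$, and $N^*\ge\exp(\Omega(K^{1/3}))$ if $c\le2$. If $2<c\le3$, then
\[
\Omega\Big(\big(K/(\log\log K)^2\big)^{1/(c-2)}\Big)\le N^*\le O\Big((K\log K)^{1/(c-2)}\Big).
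\]
\end{corollary}
\begin{proof}
For the upper bounds, use Theorem~\ref{thm:main} with $B=1$. Take $\alpha=1$ and $\eta=\min(1,c-3)$ if $c>3$, and take $\eta=1/\ln K$ and $\alpha=c-2-\eta$ if $2<c\le3$.

When all candidates always miss, a lossless algorithm must call every one of them, since an uncalled candidate might always hit. So $N^*\ge K$, which handles $c\ge3$. For $2<c<3$, use Theorem~\ref{thm:lb} with $J=\lceil\ln\ln K/\ln\frac1\sigma\rceil$. Then $a=\Theta(K/(\log\log K)^2)$ and $a^{\sigma^J}\le e$, so $N^*\ge\frac18(a/e)^{1/(c-2)}$. An algorithm with overhead $c\le2$ also has overhead $2$. In this case $\sigma=1$, and we may take $J$ to be a small constant times $K^{1/3}$.
\end{proof}

\subsection{The worst-case number of calls}

The audit is occasionally long. We next show that this is unavoidable, even under a much weaker utility requirement.

\begin{theorem}\label{thm:tail}
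Let $\A$ have overhead $c\in[1,K)$, and let $\gamma\in[0,\frac14]$. Suppose that whenever some candidate scores at least $m$ with probability one, $\A$ does so with probability at least $1-\gamma$. Then for every integer $t\ge2$,
\[
\sup\ \Pr[\A\text{ makes more than $t$ calls}]\ \ge\ \big(4e^{2c}(Nt)^{c-1}\big)^{-\frac{K-1}{K-c}}-K\gamma ,
\]
where the supremum is over $\eps$-DP candidates and inputs.
\end{theorem}
\begin{proof}
Set $X=4e^{2c}(Nt)^{c-1}$, $f=X^{-1/(K-c)}/t\le\frac12$ and $b=(tf)^{K-1}=X^{-\frac{K-1}{K-c}}$. Candidate $1$ always hits, with score $0$. The others score $1$ on a hit and $-1$ on a miss. They hit with probability $\frac1{4N}$ in the profile $p$, and with probability $1-f$ in the profile $p^*$.

Under $p$, the algorithm sees score $1$ with probability at most $\frac14$, and it outputs score $-1$ with probability at most $\gamma$. So $H_1(p,d_0)\ge\frac12$. By Proposition~\ref{prop:chain}(b), Lemma~\ref{lem:group} applies with $q=f/N$ and gives
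\[
H_1(p^*,d_{\Delta_q})\ge\tfrac12e^{-2c}(f/N)^{c-1}-o(1)=2b-o(1).
\]

Consider the executions under $p^*$ that output score $0$. For each $i\ge2$, those that see no miss of candidate $i$ have total probability at most $\gamma$. Indeed, they only become more likely if candidate $i$ always hits, and then they are failures. The remaining executions see at least $K-1$ misses. The probability of that many misses in the first $t$ calls is at most $\binom t{K-1}f^{K-1}\le b$. Hence $\A$ makes more than $t$ calls with probability at least $b-K\gamma-o(1)$.
\end{proof}

For a lossless algorithm we may take $\gamma=0$. So if $c<K$, the number of calls has no bound that is independent of the dataset size, and a tail bound $O(t^{-\tau})$ requires $\tau\le(c-1)\frac{K-1}{K-c}$. For $2<c\le3$, Theorem~\ref{thm:main} achieves $\tau=c-1-\eta$ for every small $\eta>0$. Its tail exponent is thus optimal as $K\to\infty$ and $\eta\to0$.

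If instead $\A$ never makes more than $t$ calls and $K\ge2c$, then taking $N=t$ yields $t\ge(K\gamma)^{-1/(4c)}/(2e)$. Under a strict budget, the polynomial barrier of~\cite{Tal24} therefore already holds for competing with a candidate that never fails.

\section{Conclusions}

At constant privacy overhead, creating confidence takes polynomially many runs in $1/\gamma$. We have shown that the expected cost of preserving confidence does not depend on $\gamma$ at all, and we have determined this cost up to logarithmic factors for every constant overhead above $2$. For algorithms whose failures are due to public coins, this restores the logarithmic cost of non-private repetition.

Two questions remain. Our lower bounds assume pure privacy and calls on the true input. The main bound of~\cite{Tal24} needs neither assumption, and it would be interesting to know whether the exponent $1/(c-2)$ survives without them. Finally, at overhead exactly $3$, the optimal expected cost lies between $K$ and $O(K\log K)$.

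\end{document}
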